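# The power of low-dimensional oracles for Economic Lot-Sizing in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Telha and Van Vyve approximate the continuous-time Economic Lot-Sizing (**ELS**) problem using oracles that solve one-dimensional optimization problems. They ask for lower bounds, and for the oracles needed to make the number of calls polynomial in the number $n$ of setups of an optimal solution. We study both questions for a whole class of oracles: a call of dimension $k$ minimizes an arbitrary lower semicontinuous function of the setup cost and the cumulative data at $k$ variable times.

For $k=1$, no bound in terms of $n$ and $\epsilon$ exists. Any fixed approximation ratio requires $\Omega(\log\log K_{\max})$ calls, even when $n=3$. For every $k\ge2$, we find a $(1+\epsilon)$-approximation deterministically with $O(1+n/k+n/(k^2\epsilon))$ calls. When $n\ge80k$ and $\epsilon\le10^{-6}$, this is optimal up to a factor $O(\log^2 2k)$, even for randomized algorithms and setup costs in $[1,8]$. In this range, every fixed dimension $k\ge2$ therefore has complexity $\Theta(n/\epsilon)$. With constant demand and holding rates and setup costs in $[1,8]$, the last term becomes $n/(k^{3/2}\sqrt\epsilon)$, which is optimal in the same range up to a factor $O(\log 2k)$.

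## 1 Introduction

Economic Lot-Sizing asks when to order a product so as to balance setup costs against holding costs. In discrete time it is solved by dynamic programming [Wagner and Whitin(1958)]. In continuous time the input consists of functions, and an algorithm reaches them through oracles. Its complexity then depends on which oracles are granted, and a lower bound for one choice may say nothing about the next. In this work, we let the algorithm choose its own optimization oracles and limit only their number of variables.

An instance consists of integrable demand and holding rates $d,h:[0,T]\to[0,\infty)$ and a continuous setup cost $K:[0,T]\to[1,K_{\max}]$. A solution is a sequence of setups $0=s_1<\dots<s_p\le T$. With $s_{p+1}=T$, the intervals $[s_i,s_{i+1}]$ are its *windows*, and its cost is

$$\sum_{i=1}^p\big(K(s_i)+H(s_i,s_{i+1})\big),\qquad H(s,t)=\int_s^t h(x)\int_x^t d(u)\,du\,dx .$$

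We write $\mathbf{OPT}$ for the minimum cost and $n_{OPT}$ for the least number of setups in an optimal solution.

Cost balancing gives a 2-approximation when $K$ is constant [Massonnet et al.(2014)]. For general $K$, the best published bounds we know are those of [Telha and Van Vyve(2014)]. They obtain a $(1+\epsilon)$-approximation with $O(\epsilon^{-2}\mathbf{OPT}\log\mathbf{OPT})$ or $O(\epsilon^{-2}\sigma^2\log^2\mathbf{OPT})$ calls, where $\sigma$ is a size measure recalled below. They leave lower bounds open, and ask which stronger oracles would give a bound polynomial in $n_{OPT}$. For discrete segmentation with a given number of segments, [Tatti(2019)] removes the dependence on the magnitude of the costs, but keeps a logarithmic dependence on the number of periods. Lower bounds against optimization oracles are known in other settings, such as online learning [Hazan and Koren(2016)].

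**Summary.** In Section 2, we define oracles of dimension $k$. In Section 3, we show that with dimension one the number of calls cannot be bounded by any function of $n_{OPT}$, $\sigma$ and $\epsilon$. In Section 4, we show that dimension two suffices. More generally, for $k\ge2$ and $n_{OPT}\le n$, we give an approximation scheme with

$$O\Big(1+\frac nk+\frac{n}{k^2\epsilon}\Big)$$

calls. Section 5 contains the main result: for $n\ge80k$ and $\epsilon\le10^{-6}$, every randomized algorithm needs

$$\Omega\Big(\frac nk+\frac{n}{k^2\epsilon\log^2 2k}\Big)$$

calls of dimension $k$. In Section 6, we show that the optimal exponent of $1/\epsilon$ drops to $1/2$ when the rates are constant and the setup costs are bounded.

## 2 Preliminaries

### 2.1 Notation and size of an instance

Let $A(t)=\int_0^th$ and $D(t)=\int_0^td$. For $s\le x\le t$,

$$H(s,t)=H(s,x)+H(x,t)+G(s,x,t),\qquad G(s,x,t)=\big(A(x)-A(s)\big)\big(D(t)-D(x)\big).\tag{1}$$

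Thus $G(s,x,t)\ge0$ is the holding cost saved by a setup at $x$ in the window $[s,t]$.

The size $\sigma$ of Telha and Van Vyve is the minimum, over all solutions, of $\sum_i\big(1+H(s_i,s_{i+1})/\min_{[s_i,s_{i+1}]}K\big)$. It is at most $\mathbf{OPT}$.

### 2.2 Oracles

The *record* of a time $x$ is

$$z(x)=\big(x,\;K(x),\;A(x),\;D(x),\;H(0,x)\big).$$

By (1), $H(s,t)$ is a continuous function of $z(s)$ and $z(t)$.

**Oracle of dimension $k$.** The algorithm submits a lower semicontinuous function $\Phi:(\mathbb R^5)^k\to\mathbb R\cup\{+\infty\}$. The oracle returns the lexicographically smallest minimizer of $\Phi(z(x_1),\dots,z(x_k))$ over $[0,T]^k$, together with its $k$ records.

Semicontinuity ensures that this minimizer exists. Closed constraints are expressed by the value $+\infty$, and $\Phi$ may depend on all earlier answers. The algorithm knows $T$, and we count only its calls, in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

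Oracle 1 of Telha and Van Vyve finds the last $x$ with $K(x)+H(s,x)\le c$. Their Oracle 2 finds the first $x>s$ with $K(x)\le K(s)/2$. Each takes $O(1)$ calls of dimension one, as does evaluating $K$ or $H$, or finding the best setup to insert in a window. One call of dimension $k$ can reoptimize any $k$ setups of a known solution, consecutive or not. The model does not include integrals that involve $K$, such as the normalized holding cost in Section 6 of their paper.

In each of our hard families only $K$ varies, so the lower bounds hold even if $h$ and $d$ are known in advance.

An answer says something about every time in the horizon, because it excludes all better tuples. The following lemma controls this information. It adapts the usual argument for the average sensitivity of narrow DNF formulas (see [Boppana(1997)]).

**Lemma 2.1.** *Suppose two instances have the same $T,h,d$, and their setup costs agree outside a set $X$. Run a deterministic algorithm on both. At the first call whose answers differ, at least one of the two answers contains a time in $X$.*

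*Proof.* Both runs submit the same $\Phi$ at that call. If both answers avoid $X$, each has the same records, and hence the same value, in the two instances. Both are then minimizers in both instances, and the lexicographic rule makes them equal. □

## 3 A lower bound for one-dimensional oracles

We build instances in which two setups must be placed at the crossing of an increasing and a decreasing sequence. The recursive construction is in the spirit of round elimination [Miltersen et al.(1998)].

Fix $\rho\ge1$ and an integer $\lambda\ge1$. For words $\alpha,\beta\in\{0,\dots,9\}^\lambda$, define the *level* and the *position* of the pair $(\alpha,\beta)$ by the base-20 expansions

$$e=\sum_{i=1}^\lambda(\alpha_i+\beta_i)\,20^{\lambda-i},\qquad p=\sum_{i=1}^\lambda(9+\beta_i-\alpha_i)\,20^{\lambda-i}.$$

An instance is specified by two maps $f,g$ from words of length less than $\lambda$ to $\{0,\dots,9\}$. A pair is *left* if $\alpha_i=f(\beta_1\dots\beta_{i-1})$ for all $i$, and *right* if $\beta_i=g(\alpha_1\dots\alpha_{i-1})$ for all $i$. Exactly one pair $(\alpha^*,\beta^*)$ is both. Let $e^*$ and $p^*$ be its level and position.

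At the first index where two left pairs differ, their $\alpha$-digits still agree. Hence position is strictly increasing in level among left pairs. Similarly, it is strictly decreasing in level among right pairs.

Put $Y=5\rho$, $U=Y^{20^\lambda}$, $J=20^\lambda+1$ and $T=2J$. Choose non-negative rates with $d=0$ before $J$, $h=0$ after $J$, and

$$A(J)-A(x)=U^{-2x}\quad(0\le x\le J-\tfrac12),\qquad D(J+y)=U^{2y}\quad(\tfrac12\le y\le J).$$

The setup cost equals $U$, except in V-shaped wells of radius $1/4$:

- a well at time $0$ with bottom value $1$;
- for each left pair, a well at $p+1$ with bottom value $Y^e$;
- for each right pair, a well at $J+p+1$ with bottom value $Y^e$.

**Lemma 3.1.** *These instances have $n_{OPT}=3$ and $\sigma\le2$. In every $\rho$-approximate solution, the last setup before $J$ is within $1/4$ of $p^*+1$.*

*Proof.* The solution $(0,J)$ has no holding cost, so $\sigma\le2$. The solution $(0,\,p^*+1,\,J+p^*+1)$ costs $2+2Y^{e^*}\le4Y^{e^*}$. A $\rho$-approximate solution therefore costs less than $Y^{e^*+1}\le U$. All its setups lie in the well at $0$ or in wells of level at most $e^*$.

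Let $x$ be its last setup before $J$. Let $J+y$ be its first setup after $J$, or $T$ if there is none. By the monotonicity of positions, $x$ is within $1/4$ of an integer at most $p^*+1$, and $y$ is within $1/4$ of an integer at least $p^*+1$. The holding cost is $U^{2(y-x)}<U$, so $y-x<1/2$. Both integers must then equal $p^*+1$.

Setups other than $0$, $x$ and $J+y$ save no holding cost, so $n_{OPT}=3$. □

**Theorem 3.1.** *A randomized algorithm with calls of dimension one needs at least $0.7\lambda$ calls to find a $\rho$-approximation on instances with $n_{OPT}=3$, $\sigma\le2$ and $K_{\max}=(5\rho)^{20^\lambda}$. For fixed $\rho$, this is $\Omega(\log\log K_{\max})$.*

*Proof.* Choose $f$ and $g$ uniformly and independently. Suppose the algorithm makes at most $q$ calls, and append one call that returns the last setup of its output before $J$.

For $0\le l\le\lambda$, consider the integers $p\in[0,20^\lambda)$ whose first $l$ base-20 digits agree with those of $p^*$. Let $X_l^-$ be the set of times at distance less than $1/2$ from some such $p+1$. Put $X_l^+=J+X_l^-$ and $X_l=X_l^-\cup X_l^+$. Let $\theta_l$ be the index of the first call answered in $X_l$, or $\infty$ if there is none. We claim that

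$$\Pr[\theta_{l+1}=\theta_l<\infty]\le1/5\qquad(0\le l<\lambda).\tag{2}$$

Fix the random bits of the algorithm and the first $l$ digits of $\alpha^*$ and $\beta^*$. Fix also $f$ on all words that do not begin with $\beta^*_1\dots\beta^*_l$, and $g$ on all words that do not begin with $\alpha^*_1\dots\alpha^*_l$. This determines $X_l$, and $K$ outside $X_l$. The remaining parts $f'$ and $g'$ of the two maps are independent and uniform. The setup cost on $X_l^-$ depends only on $f'$, and the setup cost on $X_l^+$ only on $g'$.

Consider an auxiliary run in which every call minimizes over the compact set $[0,T]\setminus X_l^+$. Let $x^-$ be its first answer in $X_l^-$, if any. This point depends only on $f'$. Define $x^+$ symmetrically, so that it depends only on $g'$. The true run agrees with the first auxiliary run as long as its answers avoid $X_l^+$, and with the second as long as they avoid $X_l^-$. Its first answer in $X_l$ is therefore $x^-$ or $x^+$.

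Given $f'$, the digit $\alpha^*_{l+1}$ is fixed and $\beta^*_{l+1}$ is uniform. Digit $l+1$ of $p^*$ is then uniform over ten values, so $\Pr[x^-\in X_{l+1}]\le1/10$. The same bound holds for $x^+$, which proves (2).

If the algorithm succeeds, Lemma 3.1 gives $1\le\theta_0\le\dots\le\theta_\lambda\le q+1$. The event in (2) then occurs for at least $\lambda-q$ values of $l$. Taking expectations gives $\frac23(\lambda-q)\le\lambda/5$, that is, $q\ge0.7\lambda$. □

## 4 An approximation scheme

Let $k\ge2$, and fix an optimal solution $S$ with $n=n_{OPT}$ setups. The algorithm does not know $n$. It first cuts the horizon at times of low setup cost, so that $S$ has few setups between consecutive cuts. It then carries a short list of partial solutions from cut to cut.

Bounding the error of a horizon partition by setup costs goes back to [Bitran et al.(1984)]. Keeping the most advanced partial solution for each budget follows [Telha and Van Vyve(2014)]; see also [Guha et al.(2006)].

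### 4.1 Choosing the cuts

Call $[s,t]$ *splittable* if $G(s,x,t)\ge K(x)$ for some $x\in[s,t]$. An interval that contains a splittable interval is splittable. Let $N(s)$ be the least $t$ for which $[s,t]$ is splittable, or $\infty$ if there is none, and put $N(\infty)=\infty$. The function $N$ is non-decreasing.

**Lemma 4.1.** *(a) $S$ has at most two setups in any interval $[s,N(s))$.*

*(b) If $I_1,\dots,I_p$ are splittable and have disjoint interiors, then $p<2n$ and $\sum_j\min_{I_j}K\le\mathbf{OPT}$.*

*Proof.* (a) Let $a<b<c$ be consecutive setups of $S$ with $a\ge s$. Removing $b$ does not improve $S$, so $[a,c]$ is splittable. Hence $N(s)\le c$.

(b) At most $n-1$ of the intervals have a setup of $S$ in their interior. Charge each of these to the cost of such a setup. Every other interval $I_j$ lies in a window of $S$, whose holding cost is at least $\min_{I_j}K$ by (1). It remains to show that no window $[a,b]$ contains two of them.

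Suppose it contains $[s,t]$ and $[s',t']$ with $t\le s'$, and let $x$ witness that $[s,t]$ is splittable. Then $A(x)>A(s)$. Also $D(t')>D(t)$, because $[s',t']$ is splittable. Thus $G(a,x,b)>G(s,x,t)\ge K(x)$, and inserting $x$ improves $S$, a contradiction. □

Put $r=\max\{1,\lfloor k/4\rfloor\}$. One call of dimension $2r\le k$ computes the iterate $N^r(s)$. It minimizes $t_r$ subject to

$$s=t_0\le x_1\le t_1\le\dots\le x_r\le t_r,\qquad G(t_{j-1},x_j,t_j)\ge K(x_j)\quad(1\le j\le r).$$

Start from $\tau_0=0$. Given $\tau_{g-1}$, compute $u_g=N^r(\tau_{g-1})$ and $v_g=N^r(u_g)$. If $v_g$ is finite, let $\tau_g$ minimize $K$ on $[u_g,v_g]$. Otherwise put $M=g$ and $\tau_M=T$, and stop.

**Lemma 4.2.** *The cuts satisfy $M-1<2n/r$ and $\sum_{g=1}^{M-1}K(\tau_g)\le\mathbf{OPT}/r$. The solution $S$ has at most $4r$ setups in each $[\tau_{g-1},\tau_g)$. If $r=1$, the instance restricted to $[\tau_{g-1},\tau_g]$ has an optimal solution with at most two setups besides $\tau_{g-1}$.*

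*Proof.* Whenever $v_g$ is finite, $[u_g,v_g]$ consists of $r$ splittable intervals, and $K\ge K(\tau_g)$ on each. Moreover $u_{g+1}=N^r(\tau_g)\ge N^r(u_g)=v_g$. All these intervals thus have disjoint interiors, and Lemma 4.1(b) gives the first two bounds. The third follows from Lemma 4.1(a) and $\tau_g\le N^{2r}(\tau_{g-1})$.

For the last claim, take an optimal solution of the restricted instance with the fewest setups. Suppose it begins with $\tau_{g-1}<a<b<c$. Removing $a$ increases its cost, so $b\ge u_g$. Removing $c$ also increases its cost, so $G(b,c,\tau_g)>K(c)$. By continuity $N(b)<\tau_g$. This gives $v_g=N(u_g)<\tau_g$, a contradiction. □

### 4.2 The dynamic program

A *plan* is a finite non-decreasing sequence of setups that starts at $0$. Repeated setups are paid each time, and are deleted from the final output. If the plan $P$ ends no later than $t$, let $c(P,t)$ be its cost on the horizon $[0,t]$.

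For plans $P,Q$ that end no later than $\tau$, say that $P$ *$\delta$-dominates* $Q$ at $\tau$ if

$$c(P,t)\le c(Q,t)+\delta\quad\text{for all }t\in[\tau,T].$$

By (1), this holds whenever $c(P,\tau)\le c(Q,\tau)+\delta$ and $P$ ends no earlier than $Q$. If we append the same setups from $[\tau,\tau']$ to both plans, $\delta$-domination at $\tau$ becomes $\delta$-domination at $\tau'$.

Let $\mathcal P$ be a finite list of plans that end no later than $a$. An *extension* of $\mathcal P$ over $[a,b]$ is a plan of $\mathcal P$ followed by at most $k$ setups in $[a,b]$. The procedure $\mathrm{Advance}(\mathcal P,a,b,U,\delta)$ first finds the least cost $l$ of an extension at time $b$. It then considers the budgets $l,l+\delta,l+2\delta,\dots$, up to the first that is at least $U$. For each budget, it returns an extension that ends as late as possible among those whose cost at $b$ is within the budget.

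Each of these optimizations is one call. Indeed, its objective is a minimum of finitely many functions, one for each plan of $\mathcal P$ and each number of new setups, and each is continuous on a closed set and infinite elsewhere. The procedure thus makes $O(1+\max\{0,U-l\}/\delta)$ calls. Every extension $Q$ with $c(Q,b)\le U$ is $\delta$-dominated at $b$ by the plan returned for the first budget that is at least $c(Q,b)$.

Algorithm **A** starts from the list $\mathcal P_0=\{(0)\}$ and builds $\mathcal P_1,\dots,\mathcal P_M$ as follows. It outputs the plan of $\mathcal P_M$ that is cheapest at $T$.

*Case $k\ge4$.* For $g<M$, take an extension of $\mathcal P_{g-1}$ over $[\tau_{g-1},\tau_g]$ that is cheapest at $\tau_g$, and append a setup at $\tau_g$. Call the result $F_g$. Put $U=c(F_g,\tau_g)$ and $\delta_g=\epsilon rK(\tau_g)$. The list $\mathcal P_g$ consists of $F_g$ and the output of $\mathrm{Advance}(\mathcal P_{g-1},\tau_{g-1},\tau_g,U,\delta_g)$. The last list $\mathcal P_M$ consists of a cheapest extension of $\mathcal P_{M-1}$ over $[\tau_{M-1},T]$.

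*Case $k\in\{2,3\}$.* Here $r=1$, so by Lemma 4.2 one call solves the instance restricted to $[\tau_{g-1},\tau_g]$. Append its solution to the plan of $\mathcal P_{g-1}$ that is cheapest at $\tau_{g-1}$. If $g<M$, append also a setup at $\tau_g$. Call the result $F_g$, and put

$$U=c(F_g,\tau_g),\qquad R_g=U-\min_{P\in\mathcal P_{g-1}}c(P,\tau_{g-1}),\qquad\delta_g=\epsilon R_g/3 .$$

With $u=\min\{u_g,T\}$, apply Advance to $\mathcal P_{g-1}$ over $[\tau_{g-1},u]$, and then to its output over $[u,\tau_g]$. Both passes use the parameters $U$ and $\delta_g/2$. The list $\mathcal P_g$ consists of $F_g$ and the second output.

**Theorem 4.1.** *For $k\ge2$ and $\epsilon>0$, Algorithm **A** finds a solution of cost at most $(1+\epsilon)\mathbf{OPT}$ with $O(1+n/k+n/(k^2\epsilon))$ calls of dimension $k$, where $n=n_{OPT}$.*

*Proof.* Let $S_g$ consist of $0$ and the setups of $S$ before $\tau_g$, so that $S_M=S$. Put $\delta_M=0$ when $k\ge4$. We show by induction that some plan of $\mathcal P_g$ dominates $S_g$ at $\tau_g$ with error $\delta_1+\dots+\delta_g$.

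Take the plan given by the induction hypothesis for $g-1$, and append the setups of $S_g$ that are not in $S_{g-1}$. The resulting plan $Q$ dominates $S_g$ with the old error. It suffices to $\delta_g$-dominate $Q$ at $\tau_g$. Note that $F_g$, when defined, $0$-dominates at $\tau_g$ every plan whose cost there exceeds $U$. This is because either $F_g$ ends at $\tau_g$, or $\tau_g=T$.

If $k\ge4$, then $Q$ is an extension, since $4r\le k$. For $g<M$ it is dominated by $F_g$ or by an output of Advance. For $g=M$ it costs at least as much as the cheapest extension.

If $k\le3$, then by Lemma 4.1(a) $Q$ gains at most two setups in $[\tau_{g-1},u)$ and at most two in $[u,\tau_g)$. If its cost up to $u$ already exceeds $U$, then $F_g$ dominates it. Otherwise the first pass $\delta_g/2$-dominates its first part. Appending the remaining setups to the dominating plan gives an extension for the second pass. That extension is $\delta_g/2$-dominated by $F_g$ or by an output of the second pass. This completes the induction.

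For $k\ge4$, Lemma 4.2 gives $\sum_g\delta_g\le\epsilon\mathbf{OPT}$. Each stage $g<M$ has $U-l=K(\tau_g)$ and takes $O(1+1/(\epsilon r))$ calls. There are fewer than $2n/r$ such stages, and the last stage takes $O(1)$ calls.

For $k\le3$, adding the cuts to $S$ shows that the restricted optima sum to at most $2\mathbf{OPT}$. Hence $\sum_gR_g\le3\mathbf{OPT}$ and $\sum_g\delta_g\le\epsilon\mathbf{OPT}$. Both passes have $U-l\le R_g$, so each of the $O(n)$ stages takes $O(1+1/\epsilon)$ calls. □

By Theorems 3.1 and 4.1, two is the least dimension that allows a number of calls polynomial in $n_{OPT}$ and $1/\epsilon$.

## 5 A lower bound for every dimension

The hard instances consist of blocks. Each block offers $m$ interleaved sequences of $L$ setups, called columns, and at most one column is slightly cheaper than the others. A call can search the whole horizon for an unusual setup cost, so the discount must be hidden in noise. The noise must also have small sums over consecutive setups, or a solution could profit by switching columns. We first construct the blocks and then the noise.

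### 5.1 The instances

Fix integers $m,L\ge2$ and $B\ge1$, and put $\ell_0=16m$. We use two choices of rates. In both, $H(s,t)=W(t-s)$ for an increasing convex function $W$. Let

$$\gamma(x)=W(\ell_0+x)-W(\ell_0)-W'(\ell_0)x\ge0 .$$

With $\kappa=e^{-\ell_0}/(4m)$, the two choices and an associated constant $\eta$ are:

| | $h(t)$ | $d(t)$ | $W(\ell)$ | $\gamma(x)$ | $\eta$ |
|---|---|---|---|---|---|
| exponential | $\kappa e^{-t}$ | $e^t$ | $\kappa(e^\ell-1-\ell)$ | $(e^x-1-x)/(4m)$ | $1/(11m)$ |
| constant | $4/\ell_0^2$ | $1$ | $2\ell^2/\ell_0^2$ | $x^2/(128m^2)$ | $1/(128m^2)$ |

Both have the following properties.

- **(W1)** $W(\ell_0)\le2$ and $mW'(\ell_0)\le1/4$. In particular, $\gamma(-j)\le1/4$ for $0\le j\le m$.
- **(W2)** $W(\ell+\ell')-W(\ell)-W(\ell')>3$ for $\ell,\ell'\ge15m$. Indeed, the left side is $\kappa(e^\ell-1)(e^{\ell'}-1)$ or $4\ell\ell'/\ell_0^2$.
- **(W3)** $\gamma(x)\ge\eta$ for all integers $x$ with $0<|x|\le m$.

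The horizon consists of $B$ blocks of length $(L+1)\ell_0-m$. Measured from the start of its block, there is an *anchor* at time $0$ and a *site* $(i,j)$ at time $i\ell_0-m+j$, for $1\le i\le L$ and $1\le j\le m$. Sites with the same $i$ form a *row*, and sites with the same $j$ form a *column*. Anchors also count as sites.

Each column $j$ of each block carries a vector $v_j\in\mathbb R^L$ whose entries sum to $0$ or $-1$. In the latter case the column is *good*. We require that each block has at most one good column, and that all sums of consecutive entries of each $v_j$ lie in $[-\Delta,\Delta]$, for a parameter $\Delta\ge1$.

Put $w=\eta/(2\Delta)$. An anchor has price $2$, and site $(i,j)$ has price

$$2+w\,v_j(i)-\mathbf 1_{\{i=1\}}\gamma(j-m)-\mathbf 1_{\{i=L\}}\gamma(-j).$$

All prices lie in $[3/2,5/2]$. Define

$$K(t)=\min\Big\{8,\ \min_{\text{sites }s}\big(\mathrm{price}(s)+\Gamma|t-s|\big)\Big\},\qquad \Gamma=20+2\big(D(T)\max h+A(T)\max d\big).$$

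The price of a site affects $K$ only at distance less than $1/2$ from that site.

A solution is *normal* if it uses only sites, including every anchor and at least one site in every row. It *follows* a column if its setups in that block are exactly the anchor and the $L$ sites of the column.

**Lemma 5.1.** *Every solution can be made normal without increasing its cost, by a rule that does not depend on the vectors $v_j$.*

*Proof.* First, move each setup $t$ within $7/\Gamma$ of a site $s$ to that site. This saves at least $\Gamma|t-s|/2$ in setup cost. Demand between $t$ and $s$ pays at most $A(T)$ more per unit, and any other demand pays at most $|t-s|\max h$ more per unit. The holding cost thus grows by at most $\Gamma|t-s|/2$.

Every remaining setup outside the sites costs $8$. In each gap between consecutive sites that contains such setups, replace them by the two ends of the gap. In the gap after the last site, use only the left end. Gaps have length at most $\ell_0$, so this adds at most $5+W(\ell_0)\le7$ and saves at least $8$.

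Finally, while an anchor or a row is unused, add its first site. The neighbouring setups, or $T$, are at distance at least $15m$. By (W2), this saves more than its price. □

**Lemma 5.2.** *Each instance has $n_{OPT}\le B(L+1)$ and $\mathbf{OPT}\le4B(L+1)\le6BL$. Suppose it has $g$ good columns. Then a normal solution that follows exactly $g'$ of them costs at least $\mathbf{OPT}+w(g-g')$.*

*Proof.* Consider a normal solution in one block. Let $a_i\le a_i'$ be the first and last columns it uses in row $i$. The $L+1$ windows that are not contained in a row have lengths $\ell_0+x_i$, where

$$x_0=a_1-m,\qquad x_i=a_{i+1}-a_i'\quad(1\le i<L),\qquad x_L=-a_L' .$$

Let $p$ be the number of rows with more than one setup, and let $p'$ be the number of indices $1\le i<L$ with $x_i\ne0$. We have $\sum_ix_i=-m-\sum_i(a_i'-a_i)\ge-m-pm$. By (W1) and (W3), the holding cost in the block is at least

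$$(L+1)W(\ell_0)-mW'(\ell_0)-p/4+\gamma(x_0)+\gamma(x_L)+\eta p' .$$

Put $y_i=a_i$ for $i<L$, and $y_L=a_L'$. The setup cost in the block is at least

$$2(L+1)+w\sum_iv_{y_i}(i)-\gamma(x_0)-\gamma(x_L)+3p/2 .$$

Let $C=(L+1)(2+W(\ell_0))-mW'(\ell_0)\le4(L+1)$. Adding the two bounds, the block costs at least

$$C+\eta(p+p')+w\sum_iv_{y_i}(i).$$

If $y_i\ne y_{i+1}$, then $x_i\ne0$, or row $i$ has several setups, or $i=L-1$ and row $L$ has several setups. The sequence $y$ therefore has at most $p+p'+1$ constant runs. Each run contributes at least $-w\Delta=-\eta/2$ to the last term. If $p+p'\ge1$, the block thus costs at least $C$.

If $p+p'=0$, the solution follows a column. The block then costs exactly $C-w$ if the column is good, and exactly $C$ otherwise. By Lemma 5.1, $\mathbf{OPT}=BC-wg$, and this is attained by following one column in each block. All three claims follow. □

### 5.2 Hiding a good column

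We randomize the Haar coefficients of each column. The same device is used in differential privacy to hide one entry of a vector while keeping its interval sums accurate [Xiao et al.(2011)].

**Lemma 5.3.** *Let $L=2^\lambda$ with $\lambda\ge1$. There are jointly distributed vectors $v,v'\in\mathbb R^L$, with finitely many values, and a uniform index $i\in\{1,\dots,L\}$ such that:*

*(a) the entries of $v$ sum to $0$, those of $v'$ sum to $-1$, and all sums of consecutive entries of either have absolute value at most $6\lambda^2$;*

*(b) $i$ is independent of $v$, and $i$ is independent of $v'$;*

*(c) with probability at least $9/10$, $v$ and $v'$ differ only in entry $i$.*

*Proof.* For each dyadic interval $I\subseteq\{1,\dots,L\}$ with $|I|\ge2$, let $\psi_I$ equal $1/|I|$ on its left half, $-1/|I|$ on its right half, and $0$ elsewhere. If $I'$ is a half of $I$, then $\mathbf 1_{I'}/|I'|=\mathbf 1_I/|I|\pm\psi_I$. The $i$-th unit vector is therefore

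$$\mathbf e_i=\mathbf 1/L+\sum_{I\ni i}\chi_{I,i}\,\psi_I,\qquad\chi_{I,i}\in\{-1,1\},$$

where the sum has $\lambda$ terms.

Choose the $\xi_I$ uniformly from $\{-5\lambda,\dots,5\lambda\}$, independently of each other and of $i$. For $I\ni i$, let $\xi_I'=\xi_I-\chi_{I,i}$, reduced modulo $10\lambda+1$ into the same range. For all other $I$, let $\xi'_I=\xi_I$. Put

$$v=\sum_I\xi_I\psi_I,\qquad v'=\sum_I\xi_I'\psi_I-\mathbf 1/L .$$

Each $\psi_I$ sums to zero. A prefix of $\{1,\dots,L\}$ splits at most $\lambda$ dyadic intervals, and each contributes at most $5\lambda/2$ in absolute value to the prefix sum. Sums of consecutive entries are thus at most $5\lambda^2+1$ in absolute value, which gives (a).

For each fixed $i$, the map $\xi\mapsto\xi'$ is a bijection. So $\xi'$ is uniform given $i$, which gives (b). Finally, $v'=v-\mathbf e_i$ unless a coefficient wraps around. This has probability at most $\lambda/(10\lambda+1)$, which gives (c). □

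### 5.3 Counting the calls

**Theorem 5.1.** *Let $k\ge1$, $n\ge80k$ and $0<\epsilon\le10^{-6}$. On instances with $n_{OPT}\le n$, $\mathbf{OPT}\le4n$ and $1\le K\le8$, every randomized $(1+\epsilon)$-approximation algorithm needs*

$$\Omega\Big(\frac nk+\frac{n}{k^2\epsilon\log^2 2k}\Big)$$

*calls of dimension $k$. If in addition the rates $h$ and $d$ are constant, it needs*

$$\Omega\Big(\frac nk+\frac{n}{k^{3/2}\sqrt\epsilon\,\log 2k}\Big)$$

*calls. The implied constants are absolute.*

*Proof.* Suppose the algorithm makes at most $q$ calls. By Lemma 5.1, we may assume that its output is normal. A site is *touched* when an answer contains a time at distance less than $1/2$ from it. A call touches at most $k$ sites. By Lemma 5.2, a successful run satisfies

$$g'\ge g-6\epsilon BL/w.\tag{3}$$

Whenever we compare two runs, they use the same random bits.

*The first term.* Take $L=m=2$, $\Delta=1$ and $B=\lfloor n/3\rfloor$. Independently in each block, give the two columns the vectors $(-1,0)$ and $(0,0)$ in random order. Here $g=B$ and $w\ge1/1024$. By (3), success implies $g'\ge0.9B$, so $\mathbb E g'\ge0.6B$.

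Let $t_b$ be the probability that a site of block $b$ is touched. Swapping the two vectors of that block preserves the input distribution. If neither the original run nor the swapped run touches the block, Lemma 2.1 shows that they have the same output. That output follows the good column of block $b$ in at most one of the two instances. Hence the good column of block $b$ is followed with probability at most $1/2+t_b$. Since $\sum_bt_b\le qk$, we obtain $q\ge B/(10k)=\Omega(n/k)$ for both choices of rates.

*The second term.* Let $L=2^\lambda$ satisfy $40k\le L<80k$. Put $\Delta=6\lambda^2$ and $B=\lfloor n/(L+1)\rfloor\ge1$. Suppose that $m\ge10$ satisfies

$$\eta\ge2160\,\epsilon L\lambda^2,\tag{4}$$

which is equivalent to $6\epsilon L/w\le1/30$.

Independently for each block, choose no good column with probability $1/2$, and otherwise choose one uniformly. Given these choices, draw the column vectors independently. Good columns have the law of $v'$ in Lemma 5.3, and the others have the law of $v$. We have $\mathbb Eg=B/2$, and the algorithm succeeds with probability at least $2/3$ on each instance. Thus (3) gives

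$$\mathbb Eg'\ge B/3-B/30=3B/10.\tag{5}$$

Call a column *marked* if at least $k$ of its sites are touched, or if the output follows it. At most $q+B$ columns are marked. We claim that, for each column $j$ of each block $b$,

$$\Pr[j\text{ is marked}\mid j\text{ is good}]\le\Pr[j\text{ is marked}\mid b\text{ has no good column}]+1/5.\tag{6}$$

Couple the two conditional distributions as follows. All other columns get the same vectors in both instances. Column $j$ gets $v$ in one instance and $v'$ in the other, where $(v,v',i)$ is drawn independently as in Lemma 5.3.

In the run with $v$, let $Z$ be the set of rows in which column $j$ is touched, up to and including the call that brings their number to $k$ or more. If this never happens, use the whole run. Define $Z'$ in the same way for the run with $v'$. Both sets have fewer than $2k$ elements. By Lemma 5.3(b), each of them is independent of $i$, so

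$$\Pr[i\in Z\cup Z']\le4k/L\le1/10 .$$

With probability at least $4/5$, therefore, the instances differ only near site $(i,j)$, and $i\notin Z\cup Z'$.

On this event, Lemma 2.1 shows that the two runs agree on every call made while fewer than $k$ sites of the column have been touched. Either both runs touch at least $k$ of its sites, or they agree to the end and have the same output. The column is thus marked in both runs or in neither, which proves (6).

A given column is good with probability $1/(2m)$. The conditional probability on the right of (6) is at most $2\Pr[j\text{ is marked}]$. Summing over all $Bm$ columns gives

$$\mathbb Eg'\le\frac{q+B}{m}+\frac B{10}.$$

Together with (5), this yields $q\ge B(m/5-1)\ge Bm/10$.

It remains to take the largest $m$ allowed by (4). Recall that $B=\Theta(n/k)$, $L=\Theta(k)$ and $\lambda=\Theta(\log2k)$. Exponential rates give $m=\Theta\big(1/(\epsilon k\log^22k)\big)$, and constant rates give $m=\Theta\big(1/(\sqrt{\epsilon k}\log2k)\big)$. These are the claimed second terms. If $m=10$ already violates (4), the second term is $O(n/k)$ and the first part of the proof suffices. □

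The hard instances have $\sigma\le\mathbf{OPT}\le4n$. Hence, for each fixed $k$, the worst-case number of calls is also $\Omega(\sigma/\epsilon)$ and $\Omega(\mathbf{OPT}/\epsilon)$. In particular, this holds for Oracles 1 and 2 of Telha and Van Vyve.

## 6 An improved scheme for constant rates

The two bounds of Theorem 5.1 have different exponents of $1/\epsilon$. We now show that the difference is real. The scheme replaces the budgets of Section 4 by adaptive bisection, as in the sandwich method for convex functions [Rote(1992)].

**Theorem 6.1.** *Suppose $h$ and $d$ are positive constants. For every $k\ge1$ and $\epsilon>0$, a $(1+\epsilon)$-approximation can be found deterministically with $O(1+n/k+n/(k^{3/2}\sqrt\epsilon))$ calls of dimension $k$. Here $n=n_{OPT}$, and the implied constant depends only on $K_{\max}$.*

*Proof.* Two calls reveal the rates and the maximum of $K$. Rescale time so that $H(s,t)=(t-s)^2$, and let $S$ be an optimal solution with $n$ setups.

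Inserting a midpoint does not improve $S$, so its windows have length at most $b=\sqrt{2K_{\max}}$. Removing a setup does not improve $S$ either, so adjacent window lengths satisfy $2\ell\ell'\ge1$. Consecutive setups are therefore at least $a=1/(2b)$ apart.

Use the cuts $\tau_g=gka<T$. Since $T\le nb$, at most $4K_{\max}n/k$ of them are positive. Each resulting half-open segment contains at most $k$ setups of $S$. Put $\delta=\epsilon k/(4K_{\max})$.

We keep one growing list of plans, initially $\{(0)\}$. At stage $g\ge1$, a *candidate* is an extension of the list over $[\tau_{g-1},\tau_g]$ that ends at or after $\tau_g-b$. For $t\in[\tau_g,\tau_g+b]$, one call finds a candidate $P_t$ that minimizes $c(\cdot,t)$. We use the quadratic formula for $H$ also when $t>T$. Let $s(t)$ be the last setup of $P_t$.

If two plans $P$ and $Q$ end at $s_P$ and $s_Q$, then $c(P,t)-c(Q,t)$ is affine in $t$ with slope $2(s_Q-s_P)$. It follows that $s(t)$ is non-decreasing and that, for $t\le t^*\le t'$,

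$$c(P_t,t^*)-c(P_{t^*},t^*)\le2(t'-t)\big(s(t')-s(t)\big).\tag{7}$$

Start from the interval $[\tau_g,\tau_g+b]$, and bisect every interval $[t,t']$ for which the right side of (7) exceeds $\delta$. Then add the plans found at all endpoints to the list. Since $s(t)$ varies by at most $b$, at most $\min\{2^i,\,2b^2/(2^i\delta)\}$ intervals are bisected at depth $i$. The stage therefore takes $O(1+b/\sqrt\delta)$ calls, and the total is as stated.

Let $S_g$ consist of $0$ and the setups of $S$ before $\tau_g$. Let $t_g$ be the next setup of $S$, or $T$ if there is none. We claim that after stage $g$ the list contains a plan $P$ with

$$c(P,t_g)\le c(S_g,t_g)+g\delta .$$

This is clear for $g=0$. If $S_g=S_{g-1}$, the previous plan still works. Otherwise, append the new setups of $S_g$ to it. The windows of $S$ have length at most $b$, so the result is a candidate and $t_g\in[\tau_g,\tau_g+b]$. By (7), a listed plan costs at most $\delta$ more at $t_g$, which proves the claim.

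A final call finds a cheapest extension over the last segment. Its cost exceeds $\mathbf{OPT}$ by at most $(4K_{\max}n/k)\delta=\epsilon n\le\epsilon\mathbf{OPT}$. □

## 7 Open Questions

In the range of Theorem 5.1, our bounds match for every fixed dimension $k\ge2$. When $k$ grows they leave a factor $\log^22k$, or $\log2k$ for constant rates. This factor comes from the interval sums in Lemma 5.3, and we do not know whether it can be removed. For dimension one, Theorem 3.1 shows that some dependence on $K_{\max}$ is necessary, but we have not determined the joint dependence on $n_{OPT}$, $\epsilon$ and $K_{\max}$. Finally, the objectives submitted by Algorithm **A** contain a list of $O(1+1/(k\epsilon))$ plans. It would be interesting to know whether objectives described by $O(k)$ numbers achieve the same trade-off.
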